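# Vertical Partitioning Revisited: The Memory Needed to Select a Suffix in Few Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suffix tree builders such as ERA scan the text to decide where to cut the tree. We ask how much memory one balanced cut needs when the text is read-only, is scanned from left to right, and no scratch disk is available. The task is to find a suffix whose rank is within $\Delta$ of a given rank. Let $N$ be the text length and $\kappa=N/(\Delta+1)$. We first prove that, already over four letters, the product of scans and memory is $\Omega(\min\{N^{1/3},\kappa^{2/5}\})$ for every randomized algorithm. Secondly, we give a Monte Carlo algorithm with $O(\lg^4N)$ scans that meets this bound up to polylogarithmic factors. Thirdly, we show that over a constant alphabet of at least four letters the deterministic answer is $\kappa$, again up to polylogarithmic factors, and that two scans attain it.

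## 1 Introduction

The suffix tree and the suffix array of a long text are often built in pieces. The suffixes are divided into lexicographic ranges, and each range goes to one processor. ERA, by Mansour et al. [12], calls the first step *vertical partitioning* and performs it by scanning the text repeatedly. Jekovec and Brodnik [9] analysed this step on uniformly random text. They found a memory threshold near $\sqrt N$, suggested that a better first look at the text might remove the repeated scans, and observed that long repeats defeat ERA and related algorithms. This raises a question about the task itself: *on an arbitrary text, how much memory is needed to place even one balanced cut in a few scans?*

For numbers, very little is needed. Munro and Paterson [14] find the exact median with polylogarithmic memory and logarithmically many scans. In other models, suffixes have proved as easy as numbers. A suffix of given rank can be selected with $O(N)$ comparisons [7], and with $O(N/B)$ transfers of size-$B$ blocks given a tall cache and a writable disk [6]. With random access, little extra space is needed to count the suffixes in a range [10] or to select one [17].

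For scans, Ferragina, Gagie and Manzini [4] proved that memory times passes cannot be $o(N)$ when the whole Burrows–Wheeler transform is computed on one disk. For a single suffix we know of no earlier polynomial lower bound against randomized algorithms with logarithmically many scans. The usual reduction, from comparing two strings, gives none, since binary search with fingerprints solves that problem.

We prove three results. In *$\Delta$-selection* we are given $r$ and must return the position of a suffix whose rank is within $\Delta$ of $r$. In *$\Delta$-ranking* we are given a position and must return the rank of its suffix within $\Delta$. Here $0\le\Delta<N$ is an integer, $\kappa=N/(\Delta+1)$, and a tilde hides factors polylogarithmic in $N$. The model is that of Section 2.2.

**Theorem 1.** *Suppose an algorithm with $R$ scans and $M$ bits of memory solves $\Delta$-selection for $r=\lceil N/2\rceil$, or $\Delta$-ranking, with probability at least $2/3$ on every text of length $N$ over four letters and a delimiter. Then*
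$$RM=\Omega\big(\min\{N^{1/3},\kappa^{2/5}\}\big).$$
*If the algorithm is deterministic, then $RM=\Omega(\kappa)$.*

**Theorem 2.** *Over any integer alphabet of polynomial size, $\Delta$-selection and $\Delta$-ranking can be solved with high probability using $O(\lg^4N)$ scans and $\tilde O(\min\{N^{1/3},\kappa^{2/5}\})$ bits.*

**Theorem 3.** *Over an alphabet of size $\sigma$, one deterministic scan with $O(\sigma\kappa\lg^2N)$ words builds a summary that gives, for every pattern of any length, the number of smaller suffixes within $\Delta$. A second scan in the same memory solves $\Delta$-selection and $\Delta$-ranking.*

Thus the exact median suffix costs $\tilde\Theta(N^{1/3})$ memory in polylogarithmically many randomized scans, whereas the median number costs $\tilde\Theta(1)$.

The closest predecessor of Theorem 3 is the substring frequency index of Orlandi and Venturini [15], which has additive error but is derived from a full index of the text. Bernardini et al. [2] show that standard streaming methods for frequent items do not carry over directly to substrings.

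Section 2 gives the notation, the model and the tools. Section 3 proves the theorems in order, and Section 4 discusses their consequences for ERA.

## 2 Background

### 2.1 Suffix ranks

The text $S[1..N]$ ends in a unique delimiter $\dashv$ that is smaller than all other letters. We write $S_i=S[i..N]$, and $X[a..b)$ for $X[a..b-1]$. A *pattern* is a string in which $\dashv$ can occur only as the last letter.

Let $\lambda(P)$ be the number of positions $i$ with $S_i<P$, and let $\lambda_A(P)$ count only those in a set $A$. The rank of $S_i$ is $\lambda(S_i)+1$, which is the index of its leaf in the suffix tree.

### 2.2 Scan model

**Assumption 1.** *The algorithm knows $N$ and reads $S$ only in left-to-right scans. Its only writable storage is a memory of $M\ge\lg N$ bits, which holds the answer at the end.*

Letters and words have $O(\lg N)$ bits. We measure scans and memory. Our algorithms run in polynomial time, which we do not optimize. The lower bound allows unlimited computation, and transitions that depend freely on the scan number and the text position. "With high probability" (w.h.p.) means with probability $1-N^{-c}$ for any chosen constant $c$, and $C$ denotes a sufficiently large constant.

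### 2.3 ERA

Let $f(\pi)$ be the number of occurrences of $\pi$ in $S$, and let $F$ be the number of leaves a processor can handle. ERA starts from the one-letter prefixes and replaces each $\pi$ with $f(\pi)>F$ by its one-letter extensions. Each round of extensions costs one scan. There are about $\log_\sigma(N/F)$ rounds on random text [9], and about $N-F$ on a text that repeats a single letter.

### 2.4 Tools

- **Periods** [5]. A string of length at least $q+q'$ with periods $q$ and $q'$ has period $\gcd(q,q')$.
- **Fingerprints** [11]. The polynomial fingerprint $\varphi(X)$ takes $O(1)$ words and is computed while reading $X$. The letter $c$ can be recovered from $\varphi(X)$, $\varphi(Xc)$ and $|X|$. W.h.p. no two different substrings of equal length collide, and we assume this below.
- **Streaming matching** ([3], following [16]). After one pass over $P$, a scan with $O(\lg N)$ words reports each occurrence of $P$ as its last letter is read. It is correct w.h.p.

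## 3 Theoretical Analysis

### 3.1 Lower Bound

Let $\Gamma=\{0,1,2\}$, and draw $U$ uniformly from $\Gamma^L$. Independently for $k=1,\dots,K$, draw $J_k$ uniformly from $[1..L]$, and draw $Y_k\in\Gamma^L$ uniformly among the strings with prefix $U[1..J_k-1]$. Put
$$Z=|\{k:Y_k\le U\}|.$$
We show that $Z$ is hard to estimate from the stream $Y_1,\dots,Y_K,U$. A party holding many of the $Y_k$ can reconstruct most of $U$, so we follow the memory across all $K$ boundaries.

Fix a function $\psi:\Gamma^L\to\{0,1\}^s$. For $z\in\Gamma^j$, let $h(z)$ be the entropy of $\psi(Y)$ when $Y$ is uniform among the strings with prefix $z$. For $j<L$ put
$$\iota(z)=h(z)-\tfrac13\sum_{c\in\Gamma}h(zc).$$
This is the mutual information between $Y[j+1]$ and $\psi(Y)$, so $0\le\iota(z)<2$. Let
$$I_\psi(U)=\sum_{j=0}^{L-1}\iota(U[1..j]).$$

**Lemma 1.** *For every integer $t\ge1$, $\Pr[I_\psi(U)\ge t(2s+2)]\le2^{-t}$.*

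*Proof.* We use the restart argument familiar from Khas'minskii's lemma. Given $U[1..j]=z$, the expected sum of the terms from index $j$ onwards telescopes to $h(z)\le s$. That sum therefore reaches $2s$ with probability at most $1/2$.

Cut the terms greedily into stretches, ending a stretch as soon as its sum reaches $2s$. Whether a stretch ends at index $j$ depends only on $U[1..j]$. So each further stretch is completed with conditional probability at most $1/2$. Every stretch sums to less than $2s+2$, so the stated event requires $t$ completed stretches. ∎

The next proof ends with conditional independence and anti-concentration, as in the gap-majority bound of Woodruff and Zhang [18].

**Lemma 2.** *Let $s=RM$, $K=2^{14}s$ and $L=2^{16}s^2$. An algorithm that scans $Y_1,\dots,Y_K,U$ at most $R$ times, keeping $M$ bits between strings, estimates $Z$ within $\sqrt K/100$ with probability less than $2/3$.*

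*Proof.* By averaging, fix the algorithm's coins. Any $g_0\in\{0,1\}^s$ can be read as a list of starting states for the $R$ scans. Run all scans side by side from these states, and let $g_k$ list their states after $Y_k$. Then
$$g_k=\psi_{k,g_{k-1}}(Y_k)\tag{1}$$
for a fixed family of $K2^s$ functions. The actual computation corresponds to one input-dependent value of $g_0$, which we call *true*.

*Good strings.* Call $U$ *good* if it has at least $L/4$ ones and $I_\psi(U)<80s^2$ for every $\psi$ in the family. By Lemma 1 with $t=20s$, the second condition fails with probability at most $K2^{s}2^{-20s}\le1/32$. The first fails with probability less than $1/32$ by Hoeffding's inequality.

Fix a good $U$. Call $j$ *quiet* for $\psi$ if $U[j]=1$ and $\iota(U[1..j-1])\le1/100$. Each $\psi$ in the family has at least $L/4-8000s^2\ge L/8$ quiet indices.

*Undecided indices.* Fix also $g_0$, and write $\psi=\psi_{k,g_{k-1}}$. Consider the law of $Y[J_k]$ when $Y$ is uniform among the strings with prefix $U[1..J_k-1]$ and $\psi(Y)=g_k$. Call $k$ *undecided* if $J_k$ is quiet for $\psi$ and this law gives each letter probability at least $1/6$.

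A law violating the last condition has divergence at least $1/18$ from uniform, by Pinsker's inequality. Given $\psi$ and a quiet $J_k$, the expected divergence is at most $1/100$. A violation therefore has probability less than $1/2$. Hence, given all $(J_i,Y_i)$ with $i<k$, the index $k$ is undecided with probability at least $1/16$.

By the Chernoff bound, fewer than $K/32$ indices are undecided with probability at most $e^{-K/128}$. Summed over all $2^s$ values of $g_0$, this is less than $1/16$. So with probability at least $7/8$ overall, the true $g_0$ leaves at least $K/32$ indices undecided.

*Conditioning.* Condition on $U$, on all $J_k$, and on the true sequence $g_0,\dots,g_K$. These determine the answer and the set of undecided indices.

The constraints this places on the $Y_k$, beyond their prescribed prefixes, are exactly the equations (1). Indeed, any strings satisfying (1) give the same $g_K$, and hence the same final state in every scan. By induction on the scans, $g_0$ is true for them too.

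The $Y_k$ are therefore conditionally independent, with the laws used above. For undecided $k$ we have $U[J_k]=1$, so the event $Y_k\le U$ has conditional probability in $[1/6,5/6]$. The conditional standard deviation $\tau$ of $Z$ satisfies
$$\tau^2\ge\frac5{36}\cdot\frac K{32}\ge\frac K{256}.$$
By the Berry–Esseen theorem, a sum of independent indicators lies in a given interval of length $\ell$ with probability at most $\ell/(\tau\sqrt{2\pi})+2/\tau$. For $\ell=\sqrt K/50$ this is at most $0.13+0.25$. The success probability is thus at most $1/8+0.38<2/3$. ∎

*Proof of Theorem 1.* Order the letters as ${\dashv}<\#<0<1<2$. Take $s,K,L$ as in Lemma 2, and put
$$w=\max\{1,\lceil100\Delta/\sqrt K\rceil\},\qquad n_0=4wK(L+2).$$
Suppose $n_0\le N/2$. Let $r=\lceil N/2\rceil$, $x=r-1-2wK$ and $y=N-1-x-n_0$. Both $x$ and $y$ are nonnegative. With exponents denoting repetition, consider the text
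$$S=2^y\,\#^x\,(\#Y_10)^w\cdots(\#Y_K0)^w\,(\#U1)^{3wK}\dashv .$$
A scan of $S$ can be simulated by a scan in the sense of Lemma 2.

Let $T_j=(\#U1)^j{\dashv}$ for $1\le j\le3wK$. The suffixes smaller than $T_j$ are:

- the delimiter;
- the $x$ suffixes starting with $\#\#$;
- the $wZ$ suffixes starting at a block $\#Y_k0$ with $Y_k\le U$;
- $T_1,\dots,T_{j-1}$.

So $T_j$ has rank $r+wZ+j-2wK$. Since $\Delta<wK$, every suffix with rank within $\Delta$ of $r$ is some $T_j$. Its position reveals $j$, and thus reveals $Z$ within $\Delta/w\le\sqrt K/100$. Ranking $T_1$ does the same. Either contradicts Lemma 2. Hence
$$N<2n_0=O(s^3+\Delta s^{5/2}),$$
which is the randomized bound.

For deterministic algorithms, use the same text with $K=1$, $w=2\Delta+1$ and $L=\lfloor N/(8w)\rfloor-2$. We may assume that $\kappa$ exceeds a large constant, so that $L=\Omega(\kappa)$. As $\Delta/w<1/2$, the answer decides whether $Y_1\le U$. This gives a deterministic protocol with $O(RM)$ bits for comparing two strings of $\Gamma^L$. The pairs $(U,U)$ form a fooling set of size $3^L$, so $RM=\Omega(L)$. ∎

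### 3.2 Randomized Partitioning

We first compare many disjoint substrings with one reference string. We then reduce ranking to this problem, and selection to ranking.

**Lemma 3.** *Let $V$ be a substring of length $\ell$ at a known position. Suppose the text contains disjoint windows of length $\ell$ with nonnegative integer weights, and that in every scan the start and weight of each window are announced before it is read. Let $K\le N$ be the total weight of the windows different from $V$, and let $m\ge2$ be an integer.*

*Then $O(\lg N)$ scans and $\tilde O(m)$ bits suffice to find, w.h.p., the total weight of the windows smaller than $V$ within $K\ell/m^{5/2}$. The result is exact, w.h.p., if $K\le m$ or $K\ell\le m^3$.*

*Proof.* Index $V$ and the windows from $0$. Ignore windows of weight zero, and windows equal to $V$, which fingerprints detect. Compute $K$, and assume $K>0$. The *depth* of a window is the length of its longest common prefix with $V$.

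**Sampling.** Regard a window of weight $w$ as $w$ copies. Sample each copy independently with probability $\theta=\min\{1,Cm\lg N/K\}$, which gives $O(m\lg N)$ copies w.h.p. Find their depths, and their order relative to $V$, by simultaneous binary searches with fingerprints. This takes $O(\lg N)$ scans. If $\theta=1$, as happens when $K\le m$, we have the exact answer.

If $\ell\ge m^2$, return the number of sampled copies smaller than $V$, divided by $\theta$. By Bernstein's inequality, the error is w.h.p. at most $K/\sqrt m\le K\ell/m^{5/2}$. In this case $K\ell\le m^3$ implies $K\le m$, so the exactness claim also holds.

From now on let $\ell<m^2$. By a union bound, w.h.p. every interval of depths that contains no sampled depth carries weight at most $K/m$.

**Ladders.** A *checkpoint* is a depth $d$ stored together with $\varphi(V[0..d))$. The *ladder* of $v$ is
$$D(v)=\{d\in[0..v]:\ 2^j\text{ divides }d\text{ and }v-d\le m2^j\text{ for some }j\ge0\}.$$
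It contains $0$ and $v$ and has $O(m\lg N)$ elements. Since $D(v+1)\subseteq D(v)\cup\{v+1\}$, the prefix fingerprints on a ladder can be maintained while a string is read.

Suppose $0\le x<y\le v$, $y-x\ge2$, and no element of $D(v)$ lies strictly between $x$ and $y$. Then
$$y-x<2(v-x)/m.\tag{2}$$
To see this, take the least $j$ with $v-x\le m2^j$. All multiples of $2^j$ in $[x..v]$ belong to $D(v)$, so $y-x\le2^j$. Hence $j\ge1$, and minimality gives $v-x>m2^{j-1}$.

One scan computes the *fixed* checkpoints. These are $D(\ell)$, together with $d$ and $d+1$ for every sampled depth $d$.

**The main scan.** Checkpoints locate the depth of a window $W$ in an interval $[x,y)$. Then $W<V$ holds exactly when $W[x..y)<V[x..y)$. We do not have $V[x..y)$, so we put $W[x..y)$ into a *bucket*. There it waits for a later window that is known to agree with $V$ on this interval.

Algorithm 1 gives the details. The checkpoints in use are the fixed ones, the endpoints of open buckets, and the retained ladders described below. Buckets still open at the end are closed in one more scan, which reads $V$.

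```
Algorithm 1: ProcessWindow
Input: a window W ≠ V of weight w > 0
1  read W and find consecutive checkpoints x ≤ depth(W) < y
2  for every open bucket [x',y') with y' ≤ x do
3      add its weight below W[x'..y') to the count; close it
4  if y = x+1 then
5      recover V[x]; if W[x] < V[x], add w to the count
6  else
7      if [x,y) is not open, open it and give it the ladder D(x)
8      insert w copies of W[x..y) into bucket [x,y)
9  discard the ladders that are no longer retained
```

The fingerprints in line 7 come from $W$, which agrees with $V$ before depth $x$.

No checkpoint ever lies strictly inside an open bucket. Indeed, if this holds before line 1, then after line 3 every open bucket either equals $[x,y)$ or starts at depth at least $y$. The checkpoints added in line 7 are at most $x$, so the property is preserved. It follows that open buckets are disjoint and younger ones are shallower. They therefore close in stack order.

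Number the buckets $0,1,2,\dots$ as they are opened, and let $H=\lceil\lg N\rceil+1$. A *range* is an interval $[a2^h,(a+1)2^h)$ of numbers, with $0\le h\le H$. The ladder of an open bucket is *retained* if it is the oldest open bucket in some range containing the next unused number. At most $H+1$ ladders are retained.

A bucket that qualifies through a range has qualified through it ever since it was opened. The next unused number has stayed in the range, and any older bucket open during that time would still be open. So a discarded ladder is never needed again.

**Total bucket length.** We claim that at all times
$$\sum_{\text{open }[x,y)}(y-x)\le2(H+1)\,\ell/m.\tag{3}$$
The oldest open bucket has length at most $2\ell/m$, by (2) applied to $D(\ell)$.

For any other open bucket $\beta=[x,y)$, let $I$ be the smallest range containing $\beta$ and an older open bucket. Let $[x',y')$ be the oldest open bucket in $I$. Its ladder was in use when $\beta$ was opened, and $y\le x'$. By (2), $y-x<2(x'-x)/m$.

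The range $I$ determines $\beta$, which is the oldest open bucket in the right half of $I$. Different ranges of one size are disjoint, and the depths of open buckets decrease with their numbers. So the corresponding intervals $[x,x']$ are disjoint. Each of the $H$ possible sizes thus contributes at most $2\ell/m$, which proves (3).

**Error.** Each bucket is stored as a randomized quantile summary [1]. Put $b=2\lceil Cm^2\lg N/\ell\rceil$. The summary has one buffer per level, a string at level $h$ has weight $2^h$, and insertions go to level $0$. When a buffer holds $b$ strings, we *compact* it. We sort it, move either the odd-ranked or the even-ranked strings up one level according to a fair coin, and delete the rest.

A compaction at level $h$ changes the weight below $V[x..y)$ by at most $2^h$, with conditional mean zero. A bucket of total weight $K_\beta$ undergoes at most $\lfloor K_\beta/(b2^h)\rfloor$ such compactions. The squares of these bounds therefore sum to at most $2(K_\beta/b)^2$.

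A bucket contains no sampled depth $d$, because $d$ and $d+1$ are checkpoints and buckets have length at least $2$. Hence $K_\beta\le K/m$, and the sum of squares over all buckets is at most $2K^2/(mb^2)$. The schedule of compactions does not depend on their coins, so Azuma's inequality gives
$$\Pr\big[|\text{error}|>K\ell/m^{5/2}\big]\le2\exp\!\big(-\ell^2b^2/(4m^4)\big)\le2\exp(-C^2\lg^2N).$$
If $K\ell\le m^3$, then $K_\beta\le m^2/\ell<b$. No compaction occurs and the count is exact.

**Space complexity.** A bucket holds $O(b\lg N)$ strings. By (3) and $\ell<m^2$, all buckets together hold $O(m\lg^3N)$ letters. There are $O(m\lg^2N)$ checkpoints.

While reading $W$ we keep its letters under the open buckets. We also keep its letters from the last matched checkpoint to the next, which number at most $2m$ by (2). Finally we keep its running ladder, and a copy of that ladder at the last matched checkpoint. The total is $\tilde O(m)$ bits. ∎

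Suffixes overlap, whereas windows do not. We bridge this gap by grouping periodic occurrences, a standard device that is also used in [6].

**Lemma 4.** *Given a position $u$, an interval $A$ of $n$ positions and an integer $m\ge2$, we can find $\lambda_A(S_u)$ within $O(n\lg N/m^{5/2})$ w.h.p., using $O(\lg^2N)$ scans and $\tilde O(m)$ bits. If $2n\le m^3$, the result is exact w.h.p.*

*Proof.* Pad $S$ virtually with copies of a new letter. Let $U$ be the padded suffix at $u$, indexed from $0$, and put
$$G(a)=|\{i\in A:S[i..i+a)<U[0..a)\}|.$$
Two scans give $G(1)$, and $G(a)=\lambda_A(S_u)$ for $a\ge N$. We increase $a$ in steps until $a\ge N$.

Let $P=U[0..a)$. Let $q$ be the minimum of $a$ and all distances between two occurrences of $P$. Then $q$ is a period of $P$, and $q$ never decreases as $a$ grows. Let $Q$ be the last $q$ letters of $P$, and let $t$ be maximal such that $PQ^t$ is a prefix of $U$. The unique delimiter makes $t$ finite. Streaming matching and fingerprints give $q$ and $t$ in $O(1)$ scans.

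Each occurrence $i$ of $P$ defines a window $W_i=S[i+a..i+a+q)$. These windows are disjoint, and streaming matching announces them in time.

*Case $t=0$.* Give $W_i$ weight $1$ if $i\in A$, and weight $0$ otherwise. Lemma 3 with $V=U[a..a+q)$ estimates $G(a+q)-G(a)$.

*Case $t\ge1$.* Split the occurrences into maximal chains with difference $q$. We have $W_i=Q$ exactly when $i+q$ is an occurrence, so only the last window of a chain differs from $Q$.

Suppose $i\in A$ has $e$ successors in its chain, and the chain ends at $i^*$. The text after the occurrence at $i$ begins with $Q^eW_{i^*}$. So $i$ contributes to $G(a+tq)-G(a)$ exactly when $e<t$ and $W_{i^*}<Q$.

Let the weight of $W_i$ be the number of positions of $A$ among the last $t$ members of its chain up to and including $i$. This can be computed from the start of the chain. Lemma 3 with $V=Q$ then estimates $G(a+tq)-G(a)$.

In both cases $K$ is at most the number of occurrences in $A$. Hence $K\le1$ or $Kq\le2n$. A step therefore errs by at most $2n/m^{5/2}$, and is exact if $2n\le m^3$.

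**Scan complexity.** Consider three consecutive steps $a_0\to a_1\to a_2\to a_3$ with periods $q_0\le q_1\le q_2$. By the maximality of $t$ in the first step, $U[0..a_2)$ does not have period $q_0$. It does have period $q_2$.

If $q_0+q_2\le a_0$, then $U[0..a_0)$ has period $\gcd(q_0,q_2)$. So does $U[0..a_2)$, which repeats its first $q_2$ letters, and this is a contradiction. Therefore $a_3\ge a_0+q_0+q_2>2a_0$. There are $O(\lg N)$ steps of $O(\lg N)$ scans each. ∎

*Proof of Theorem 2.* Put $\delta=\Delta+1$ and $\eta=\delta/(100N\lceil\lg N\rceil)$. By Lemma 4, some $m=\tilde O(\min\{N^{1/3},\kappa^{2/5}\})$ gives error at most $\eta|A|$ for any interval $A$. Taking $A=[1..N]$ and rounding solves $\Delta$-ranking.

For selection we run quickselect on the suffixes, as in [17]. The *candidates* are the suffixes strictly between two bounds, initially $\pm\infty$. All suffixes with rank within $\delta/4$ of $r$ will remain candidates, so their number $c$ is always at least $\delta/4$.

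In each round we draw a candidate and estimate its rank within $\delta/4$. If the estimate is within $\delta/2$ of $r$, we return the candidate. Its rank error is an integer less than $\delta$. Otherwise its rank is more than $\delta/4$ from $r$, on a known side, and it replaces the bound on that side.

To draw a candidate, descend a balanced binary tree of position intervals. The number $c(A)$ of candidates in an interval $A$ is estimated within $2\eta|A|$ by applying Lemma 4 to the two bounds. Replace negative estimates by zero. Choose a child in proportion to its estimate, or arbitrarily if both estimates vanish.

At a node $A$ with $c(A)>0$, the branching probability differs from the exact one by at most $2\eta|A|/c(A)$. The exact walk ends at a uniform candidate and visits $A$ with probability $c(A)/c$. The two walks can therefore be coupled to disagree with probability at most
$$\sum_A 2\eta|A|/c\le2\eta N\lceil\lg N\rceil/c\le0.08,$$
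apart from the negligible chance of a failed estimate. We compare the drawn suffix with both bounds by binary search, and discard it if it is not a candidate.

With probability at least $1/3$, a round terminates or removes a quarter of the candidates. So $O(\lg N)$ rounds suffice w.h.p. Each round makes $O(\lg N)$ calls to Lemma 4, for $O(\lg^4N)$ scans in total. ∎

### 3.3 Deterministic Partitioning

For a string $W$, a letter $c$ and $0\le x\le|W|$, put
$$\Phi^W_c(x)=|\{j:W[j]<c\}|+|\{j\le x:W[j]=c\}|.$$
Define $\rho_W$ by backward search: it is $0$ on the empty string, and $\rho_W(cP)=\Phi^W_c(\rho_W(P))$.

We use the extended Burrows–Wheeler transform [8, 13]. The *rows* of a multiset of primitive circular strings are the infinite strings read from each of its positions. Its *transform* lists the letters preceding the sorted rows. Every string $W$ is the transform of exactly one such multiset, and $\rho_W(P)$ is the number of its rows smaller than $P$. A row can be spelled by iterating the inverse of the permutation $j\mapsto\Phi^W_{W[j]}(j)$.

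Write $W\oplus W'$ for the transform of the union of the two multisets, so that $\rho_{W\oplus W'}=\rho_W+\rho_{W'}$. Two rows can be compared on their first $2(|W|+|W'|)$ letters. Hence any letter of $W\oplus W'$ can be computed from $W$ and $W'$ in polynomial time with $O(1)$ extra words.

Fix $k=\lceil C\kappa\lg N\rceil$. To *coarsen* $W$, cut it into at most $k$ blocks of length at most $\lceil|W|/k\rceil$ and sort the letters in each block. The result is stored as $O(\sigma k)$ counts.

That errors need not accumulate during backward search was observed by Orlandi and Venturini [15]. We need the following form, in which the approximation is again a transform and so can be merged.

**Lemma 5.** *If $W'$ is the coarsening of $W$, then $|\rho_W(P)-\rho_{W'}(P)|\le2|W|/k$ for every $P$.*

*Proof.* If $|W|\le k$, then $W'=W$. Otherwise let $\ell=\lceil|W|/k\rceil\le2|W|/k$. The maps $\Phi^W_c$ and $\Phi^{W'}_c$ are nondecreasing and $1$-Lipschitz, and they agree at block boundaries.

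Let $|x-x'|\le\ell$. If a boundary $d$ lies between $x$ and $x'$, then
$$|\Phi^W_c(x)-\Phi^{W'}_c(x')|\le|x-d|+|d-x'|\le\ell.$$
Otherwise both values lie between the common values at the two ends of one block, so again they differ by at most $\ell$. Induction on $|P|$ finishes the proof. ∎

*Proof of Theorem 3.* We cut the text at aperiodic places and merge the transforms of the pieces.

**Chunks.** Call $z$ a *break* if $S[z..z+2k)$ lies within $S[1..N-1]$ and has no period less than $k$. Let $z_1=1$, and let $z_{j+1}$ be the first break at or after $z_j+k$. Put
$$X_j=S[z_j..z_{j+1}),\qquad Y_j=S[z_{j+1}..z_{j+1}+2k).$$
The last chunk $X_j$ runs to position $N-1$, and its $Y_j$ is empty.

Suppose two length-$2k$ substrings start at adjacent positions and both have periods less than $k$. By the periodicity lemma applied to their overlap, they have the same least period. So $X_jY_j$ consists of one stretch with period less than $k$ and $O(k)$ further letters. It can be collected during the scan and stored in $O(k)$ words.

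For a string $T$ without a delimiter, let $B(T)$ be the transform of the circular string $T{\dashv}$. For a pattern $P$, the value $\rho_{B(T)}(P)$ counts the suffixes of $T{\dashv}$ smaller than $P$. Consider
$$E(P)=\sum_j\rho_{B(X_jY_j)}(P)-\sum_{j\text{ not last}}\rho_{B(Y_j)}(P).$$
This treats the last chunk and the delimiter correctly. It treats a position $i$ of another chunk $X_j$ correctly unless $P_i=S[i..z_{j+1}+2k)$ is a prefix of $P$.

If $i<i'$ are two such exceptions in $X_j$, then $i'-i$ is a period of $P_i$. Since $P_i$ contains $Y_j$, we get $i'-i\ge k$. There are thus at most $\lceil|X_j|/k\rceil\le2|X_j|/k$ exceptions in $X_j$, and
$$|E(P)-\lambda(P)|\le2N/k.$$

**Merging.** We maintain each of the two sums by the merge-and-reduce scheme of [14]. A new transform is coarsened and placed at level $0$. Whenever two strings $W,W'$ share a level, they are replaced by the coarsening of $W\oplus W'$ at the next level. Transforms are generated letter by letter, so they are never stored uncoarsened.

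The initial transforms have total length at most $7N$, and there are at most $\lg N+1$ levels. By Lemma 5, the resulting estimate $\hat\lambda$ satisfies
$$|\hat\lambda(P)-\lambda(P)|\le\frac{2N+14N(\lg N+1)}{k}<\frac{\Delta+1}4$$
for every pattern $P$. The error is an integer, so it is at most $\Delta$.

**Space complexity.** We hold one chunk and $O(\lg N)$ coarsened strings. This is $O(\sigma k\lg N)=O(\sigma\kappa\lg^2N)$ words.

**The second scan.** Collect the chunks again, and estimate the rank of each $S_i$ by $\hat\lambda(P_i)+1$. In the last chunk, and for $i=N$, take $P_i=S_i$.

A suffix that is smaller than $S_i$ but not smaller than $P_i$ starts at another occurrence of $P_i$. There are at most $N/k$ of these, because $P_i$ contains the delimiter or has no period less than $k$. Every rank is therefore estimated with error less than $(\Delta+1)/2$, which solves $\Delta$-ranking.

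For $\Delta$-selection, return the position whose estimate is closest to $r$. The suffix of rank $r$ shows that this estimate is less than $(\Delta+1)/2$ from $r$. The true rank is then less than $\Delta+1$ from $r$. ∎

## 4 Discussion and Conclusion

With polylogarithmically many scans, one cut of the suffix tree costs $\tilde\Theta(\min\{N^{1/3},\kappa^{2/5}\})$ memory with randomness and $\tilde\Theta(\kappa)$ without it, over constant alphabets of at least four letters.

First, this places the square-root threshold of [9] in context. Suppose the cut may be off by one memory load, so that $\Delta=M$. Every deterministic method with polylogarithmically many scans then needs $M=\tilde\Omega(\sqrt N)$ on worst-case texts. With randomness the threshold drops to $\tilde\Theta(N^{2/7})$. On the other hand, tolerating a rank error of up to $N^{1/6}$ saves a randomized algorithm at most polylogarithmic factors.

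Secondly, Theorem 3 supplies the single preliminary scan suggested in [9], on every text. The frequency $f(\pi)$ is a difference of two values of $\lambda$. With $\Delta=\lfloor F/8\rfloor$, one scan and $O(\sigma(N/F)\lg^2N)$ words therefore give all frequencies within $F/4$. Extend a prefix exactly when its estimate exceeds $3F/4$. Then every accepted subtree has at most $F$ leaves, and every extended prefix occurs more than $F/2$ times.

Finally, our bounds leave polylogarithmic gaps, and they do not determine the randomized trade-off for polynomially many scans. We have not implemented the algorithms. In particular, the merges in Section 3.3 save memory at a high cost in time, and it remains open whether the same summary can be built in near-linear time within the same memory.
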